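# Regularization networks: the cost of on-line learning under nonuniform sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

One-dimensional regularization networks with a rational-spectrum or spline kernel of order $p$ can be trained by Kalman filtering in $O(p^2)$ operations per sample. We prove that, for on-line use on long records, this is optimal for every such kernel as soon as the sampling times carry a jitter, however small. An exact algorithm that reports one-step predictions, or the newest weight, with a delay of at most $L$ samples needs asymptotically $p(p+1)/(2L+4)$ operations per sample. Essentially the same bound holds for the memory accesses of arbitrary randomized algorithms that are accurate to nearly the word length, provided that the words are long enough. For the Gaussian kernel, exact on-line learning with elementary functions and bounded delay costs $\Theta(n^3)$ for $n$ samples. Off-line, the quadratic barrier disappears: for spline and Modified Bessel kernels we compute all the weights in $O(np^{3/2}\log^2p+p^3)$ operations, without fast matrix multiplication.

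## 1 Introduction

A regularization network (RN) has one weight per example, so its training cost depends on how much structure can be found in an $n\times n$ linear system. De Nicolao and Ferrari-Trecate [6] found such structure when the input is scalar and the kernel is the covariance of a state-space model of order $p$. Their Kalman filtering algorithm takes $O(p^3n)$ operations. They had in mind the on-line processing of long, nonuniformly sampled records, and they suggested raising the order to imitate the Gaussian kernel. Since the dependence on $n$ is optimal, the remaining question is the dependence on $p$.

Several improvements are known. Semiseparable factorizations need $O(p^2)$ operations per sample [2, 7]. With blocking and a matrix multiplication exponent $\omega$, operations on such rank-structured matrices cost $O(p^{\omega-1})$ per row [16]. For stationary kernels and *uniform* sampling, the Chandrasekhar recursions [14] in companion form need only $O(p)$ operations per sample. For general kernels, the standard exact update at step $k$ costs $O(k^2)$ [17].

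We show that the fast recursions have no counterpart under nonuniform sampling. The lower bound is quadratic in $p$, unconditional, and valid for each individual kernel with a rational spectrum and for each spline kernel. We prove it first for exact computation (Theorem 1) and then for approximate computation on sufficiently long words (Theorem 2). For the Gaussian kernel, a related argument shows that the cubic cost of exact on-line training with elementary functions is unavoidable (Theorem 3). Finally, for spline and Modified Bessel kernels we give an off-line algorithm whose exponent is smaller than $\omega-1$ for every $\omega>2$ (Theorem 4).

The counting techniques have well-known sources. Counting parameters by transcendence degree goes back to Motzkin and Belaga (see [4]), and counting them by Jacobian ranks appears in [1]. The analysis of memory accesses adapts the epochs of [8] and the arguments for polynomial evaluation in [10, 13]. The closest lower bound we know is that of [5], which is quadratic for dynamic matrix-vector multiplication over large finite fields.

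In [5], the input specifies an arbitrary matrix and arbitrary vectors. Here the model is fixed and known in advance, and a sample can influence the error covariance only through one scalar, its time. The main step is to show that these scalars nevertheless move the covariance in all of its $p(p+1)/2$ directions.

## 2 Preliminaries

Let $K$ be a positive-semidefinite kernel on $[0,\infty)$ and let $\gamma>0$. The RN trained on $(t_1,y_1),\dots,(t_k,y_k)$, with $t_1<\dots<t_k$, is

$$f_k(t)=\sum_{i=1}^k\theta_i^{(k)}K(t,t_i),\qquad \theta^{(k)}=(H+\gamma I)^{-1}y,\qquad H_{ij}=K(t_i,t_j).$$

It is the conditional mean of a zero-mean Gaussian process $f$ with covariance $K$, observed in white noise of variance $\gamma$.

**Definition 1.** An algorithm is *on-line with delay $L$* if it reads the samples in order and issues its $k$-th output after reading sample $k$ and before reading sample $k+L+1$. In the *prediction task* the $k$-th output is $\hat y_k=f_{k-1}(t_k)$. In the *weight task* it is the newest weight $\vartheta_k=\theta_k^{(k)}$.

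The forward pass of [6] solves both tasks with $L=0$. All our lower bounds hold for either task alone.

**Assumption A.** The kernel is of one of the following types.

a. It is stationary, and its spectrum is a nonzero, strictly proper rational function without poles on the imaginary axis. In lowest terms, the denominator has degree $2p$.

b. It is the spline kernel of order $p$, that is, the covariance of the $(p-1)$-fold integrated Wiener process.

Type (a) contains all kernels satisfying Assumption A1 of [6], in particular the Modified Bessel (half-integer Matérn) kernels $MB_p$.

In both cases there are analytic functions $c,d:\mathbb R\to\mathbb R^p$ such that

$$K(s,t)=c(t)^Td(s),\qquad 0\le s\le t,\tag{1}$$

and *the $2p$ components of $v=(c,d)$ are linearly independent*.

For type (a), $K(s,t)=h(t-s)$ for $s\le t$, where $h$ is an exponential polynomial whose translates span a space of dimension $p$. Take for $c$ a basis of this space, and for $d(s)$ the coordinates of $h(\cdot-s)$. Each of $c$ and $d$ has independent components, and their exponents lie in opposite open half-planes. For instance, $MB_2$ with unit scale has $c(t)=e^{-t}(1,t)^T$ and $d(s)=e^{s}(1-s,1)^T$. For type (b), take

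$$c_i(t)=\frac{t^i}{i!},\qquad d_i(s)=(-1)^{p-1-i}\frac{s^{2p-1-i}}{(2p-1-i)!},\qquad 0\le i<p.$$

**Assumption B.** Numbers $0<\rho\le\Delta$ are fixed. The time $t_k$ is uniform on $I_k=((k-1)\Delta,(k-1)\Delta+\rho)$, the value $y_k$ is uniform on $(-1,1)$, and all these variables are independent.

Thus the sampling is periodic up to a jitter $\rho$, which may be arbitrarily small.

**Definition 2.** An *exact algorithm* is a computation tree with countably many nodes, acting on real-valued cells that are initially zero. Each node does one of the following:

- it reads the next sample into two cells;
- it outputs the content of a cell;
- it branches on an arbitrary measurable test of the memory, with countably many outcomes;
- it performs an *operation*, storing $\varphi(a,b)$, where $a,b$ are contents of cells and $\varphi$ is a $C^1$ function on an open set that may depend on the node.

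The algorithm must halt with correct outputs for almost all data. Only operations are counted.

This model includes real-number machines with rounding to integers, indirect addressing and special functions. The algorithm may depend on $K,\gamma,\Delta,\rho,L$ and $n$.

## 3 Derivation of the lower bound

Throughout, we put

$$N=\frac{p(p+1)}2,\qquad m=3p(2p+1),\qquad J=\left\lfloor\frac{n-m}{L+2}\right\rfloor .$$

For a symmetric $p\times p$ matrix $P$, let $K^P(s,t)=K(s,t)+c(s)^TPc(t)$. The first lemma recalls the Kalman filter in coordinates that need no time update. The proofs of all lemmas and theorems are in the Appendix.

**Lemma 1.** *Let Assumption A hold.*

*(i) Suppose that the prior has mean $c^T\mu_0$ and covariance $K^{P_0}$. Given $k$ samples, the conditional mean and covariance on $[t_k,\infty)$ are $c^T\mu_k$ and $K^{P_k}$, where*

$$g_k=P_{k-1}c(t_k)+d(t_k),\qquad R_k=\gamma+c(t_k)^Tg_k,\qquad P_k=P_{k-1}-\frac{g_kg_k^T}{R_k},\tag{2}$$

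$$\hat y_k=c(t_k)^T\mu_{k-1},\qquad \vartheta_k=\frac{y_k-\hat y_k}{R_k},\qquad \mu_k=\mu_{k-1}+g_k\vartheta_k.\tag{3}$$

*Moreover $R_k\ge\gamma$. The choice $P_0=0$, $\mu_0=0$ gives the outputs of Definition 1.*

*(ii) There is a compact set $\mathcal P$ of symmetric matrices with the following properties. The kernel $K^P$ is positive-semidefinite for each $P\in\mathcal P$. For the prior $K$, every $k\ge0$ and all $t_i\in I_i$, the conditional covariance of $f(k\Delta+\cdot)$ on $[0,\infty)$ given the first $k$ samples is $K^P$ for some $P\in\mathcal P$.*

Recursion (2)–(3) takes $O(p^2)$ operations per sample. A faster method would have to exploit some relation among the entries of $P_k$. The next lemma shows that there is none.

**Lemma 2.** *Let Assumption A hold and let $P_0\in\mathcal P$. The map $(t_1,\dots,t_m)\mapsto P_m$ defined by (2) has a differential of rank $N$ at almost every point of $I_1\times\dots\times I_m$.*

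This shows that much must be remembered, but not yet that it must be consulted often. Indeed, the next prediction depends on the past only through the $p$ entries of $\mu_k$. We therefore look two samples ahead.

Let $K_k$ be the conditional covariance given $k$ samples, and put

$$s=t_{k+1},\quad t=t_{k+2},\quad a=\gamma+K_k(s,s),\quad b=\gamma+K_k(t,t),\quad z=K_k(s,t).$$

By Gaussian conditioning, output $k+2$ is an affine function of $y_{k+1}$ with slope

$$\kappa=\frac za\quad\text{(prediction task)},\qquad \kappa=-\frac{z}{ab-z^2}\quad\text{(weight task)}.\tag{4}$$

**Lemma 3.** *Let $K$ be a symmetric kernel that agrees for $s\le t$ with an analytic function on $\mathbb R^2$. Let $\phi$ be an analytic vector function on $\mathbb R$ with linearly independent components. Define $\kappa(P;s,t)$ by (4), with $K_k(s,t)=K(s,t)+\phi(s)^TP\phi(t)$, and fix a symmetric $P$ for which this kernel is positive-semidefinite on $(t_0,\infty)$.*

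*If the derivative of $\kappa$ at $P$ in a symmetric direction $E$ vanishes on a nonempty open subset of $\{t_0<s<t\}$, then $E=0$.*

Equivalently, the differentials $d_P\kappa(P;s,t)$, with $(s,t)$ in any such open set, span the dual of the space of symmetric matrices. Lemmas 2 and 3 together give the main bound.

**Theorem 1.** *Under Assumptions A and B, every exact on-line algorithm with delay $L$ almost surely performs at least $NJ$ operations on $n$ samples.*

For $L=0$ and $n\ge2m+4$, the optimal cost is therefore $\Theta(p^2n)$, with absolute constants.

**Remark 1.** The dependence on the delay is nearly optimal for $L\le p^{0.3}$. Process the samples in blocks of $L+1$. Let $\mathbf C,\mathbf D$ have the columns $c(t_j),d(t_j)$ of one block, and set $G=P\mathbf C+\mathbf D$. Let $\mathbf R$ be the symmetric matrix that agrees with $\gamma I+G^T\mathbf C$ on and above the diagonal. A triangular factorization of $\mathbf R$ gives the outputs of the block, and the updates are

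$$P\leftarrow P-G\mathbf R^{-1}G^T,\qquad \mu\leftarrow\mu+G\mathbf R^{-1}(y-\mathbf C^T\mu).$$

Matrix products with dimensions $p,p,O(p^{0.3})$, in any order, cost $p^{2+o(1)}$ operations [11]. The cost per sample is thus $p^{2+o(1)}/(L+1)$.

## 4 Further generalizations

Theorem 1 leaves open whether approximation, randomization or table look-up could help. To address this we use the cell-probe model.

**Definition 3.** A *$w$-bit algorithm* has a countable memory of $w$-bit cells, with arbitrary initial contents independent of the data. During step $k$ it knows $k$, the exact sample $(t_k,y_k)$, and a random string shared by all steps. It adaptively *probes* cells, reading and possibly overwriting them, and issues outputs. Its decisions are arbitrary measurable functions of what it knows. Information about the data passes between steps only through the memory. Only probes are counted.

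**Theorem 2.** *Let Assumptions A and B hold, and fix $L\ge0$, $\beta\in(0,1]$ and $\eta>0$. There is a threshold $w_0=w_0(K,\gamma,\Delta,\rho,L,\beta,\eta)$, independent of $n$, with the following property.*

*Let $w\ge w_0$, and consider an on-line $w$-bit algorithm with delay $L$. If each output has error at most $2^{-\beta w}$ with probability at least $q$, then the expected number of probes is at least*

$$(q-\eta)\,\beta NJ.$$

**Remark 2.** For the prediction task, the factor $N/(L+2)$ per sample is attained up to an additive $O(p)$. Store a checkpoint $(P_j,\mu_j)$ and the samples received since. At every step $k$ divisible by $L+2$, and at the last step, read all of this, issue the pending predictions and store $\mu_k$. At step $k+1$, obtain $\hat y_{k+1}$ from $\mu_k$. Rewrite the checkpoint only when it is read and is at least $p$ steps old.

The delay is at most $L$, and the number of probes is $nN/(L+2)+O(np+p^2)$. For fixed $n$, all quantities are bounded and depend smoothly on the stored ones, because $R_k\ge\gamma$. Rounding therefore causes an error $O(2^{-w})$, which meets the required accuracy for any $\beta<1$ once $w$ is large.

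We now turn to the Gaussian kernel, which is a limit of rescaled $MB_p$ kernels as $p\to\infty$. Call an exact algorithm *elementary* if its operations are real constants, $+,-,\times,\div$, square roots, $\exp$, $\log$, $\sin$ and $\cos$.

**Theorem 3.** *Let $K(s,t)=\exp(-(s-t)^2/2\tau^2)$, let Assumption B hold, and let $L=o(n)$. Every elementary exact on-line algorithm with delay $L$ almost surely performs at least*

$$\left(\frac1{18}-o(1)\right)\frac{n^3}{L+2}$$

*operations.*

For bounded delay, updating a Cholesky factor is thus optimal up to a constant. Fast matrix multiplication solves the off-line problem in subcubic time, but cannot do the same on-line.

## 5 Examples

The two families highlighted in [6], splines and $MB_p$ kernels, show that the on-line requirement is essential.

Let $X$ and $Y$ be the $n\times p$ matrices with rows $d(t_i)^T$ and $c(t_i)^T$. By (1),

$$H+\gamma I=\Lambda+XY^T,\tag{5}$$

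where $\Lambda$ is lower triangular, $\Lambda_{ii}=\gamma$, and $\Lambda_{ij}=\lambda(t_i-t_j)$ for $i>j$. For splines,

$$\lambda(r)=(-1)^p\frac{r^{2p-1}}{(2p-1)!}.$$

For $MB_p$, rescale time so that $h(r)=e^{-r}Q(r)$ with $\deg Q=p-1$. Then

$$\lambda(r)=e^{-r}Q(r)-e^{r}Q(-r).$$

In this case we choose the basis so that $d(s)=e^s(1,s,\dots,s^{p-1})^T$. Then $c(t)$ is a constant matrix times $e^{-t}(1,t,\dots,t^{p-1})^T$.

Let $\omega\in(2,3]$ be such that $r\times r$ matrices can be multiplied in $O(r^\omega)$ operations.

**Algorithm 1.**

1. Form $X$.
2. Compute $\Lambda^{-1}X$ and $\Lambda^{-1}y$ by forward substitution on blocks of $\lceil p^{1/(\omega-1)}\rceil$ samples. Represent the finished blocks by power sums, as detailed in the Appendix.
3. Solve $(I+Y^T\Lambda^{-1}X)\zeta=Y^T\Lambda^{-1}y$.
4. Return $\theta=\Lambda^{-1}y-(\Lambda^{-1}X)\zeta$.

**Theorem 4.** *For the spline and $MB_p$ kernels of order $p\ge2$, and arbitrary ordered sampling times, Algorithm 1 computes all $n$ weights exactly with*

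$$O\!\left(np^{\,2-1/(\omega-1)}\log^2p+p^\omega\right)$$

*arithmetic operations and at most $n$ exponentials. Constants depending only on the kernel are taken as given.*

The exponent is below $\omega-1$ by $(\omega-2)^2/(\omega-1)$. It is $3/2$ instead of $2$ for classical multiplication, and less than $1.28$ instead of $1.38$ for $\omega=2.38$. This is an operation count, and we make no claim of numerical stability.

| Setting | Operations per sample | Source |
|---|---|---|
| On-line, uniform sampling | $O(p)$ | [14] |
| On-line, jittered sampling | $\Theta(p^2)$ | Theorem 1, Lemma 1 |
| Jittered sampling, delay $L\le p^{0.3}$ | $p^{2+o(1)}/(L+1)$ | Theorem 1, Remark 1 |
| Off-line weights, any sampling | $O(p^{2-1/(\omega-1)}\log^2p)$ | Theorem 4 |

*Table 1. Exact computation with the $MB_p$ kernel on long records.*

## 6 Concluding remarks

For every rational-spectrum or spline kernel, the forward pass of [6] can be accelerated from $p^3$ to $p^2$ operations per sample under jittered sampling, and no further in exact computation. Approximation to nearly full precision does not help once the words are long enough.

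The threshold $w_0$ comes from a compactness argument and is not explicit. Theorem 2 therefore does not exclude faster filters of low precision, and it counts words rather than bits. The optimal off-line exponent also remains open.

Random sampling of continuous-time models was studied in [12], and the symplectic description of random Riccati recursions in [3]. Those works concern the distribution and stability of the error covariance. Our proof of Lemma 2 combines the symplectic viewpoint with a rank-increasing argument of the kind used in discrete-time accessibility theory [9].

## Appendix

We repeatedly use the fact that a nonzero analytic function on a connected open set vanishes only on a null set.

**Proof of Lemma 1.** (i) Given $k-1$ samples, the covariance of $f(t_k)$ and $f(t)$ for $t\ge t_k$ is $c(t)^Tg_k$, and the variance of $y_k$ is $R_k\ge\gamma$. Conditioning on $y_k$ gives the updates of $P_k$ and $\mu_k$. For $P_0=0$ and $\mu_0=0$, eliminating the first $k-1$ unknowns from $(H+\gamma I)\theta=y$ leaves $R_k\theta_k=y_k-\hat y_k$.

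(ii) It suffices to show that the conditional covariances have the form $K^P$ with $P$ bounded. We then let $\mathcal P$ be the closure of the set of these matrices, since positive semidefiniteness passes to limits.

For type (a), conditioning subtracts from $K(s,t)$ a symmetric bilinear form in translates of $h$, so the result is some $K^P$. Both $K$ and $K^P$ are positive-semidefinite with diagonal at most $h(0)$. Hence $|c(s)^TPc(t)|\le2h(0)$ for $s,t\ge0$. Evaluation at $p$ fixed points with independent vectors $c$ bounds $P$.

For type (b), let $x=(f,f',\dots,f^{(p-1)})(k\Delta)$. The process $f(k\Delta+t)$ is $c(t)^Tx$ plus an independent copy of $f$. So $P$ is the conditional covariance of $x$. For $k<2p$ it is bounded by the prior covariance.

For $k\ge2p$, use the $p$ samples $j=k,k-2,\dots,k-2p+2$. By Taylor's formula, $y_j-c(t_j-k\Delta)^Tx$ has variance bounded independently of $k$. The nodes $t_j-k\Delta$ lie in $[-2p\Delta,0]$ and are at least $\Delta$ apart, so their Vandermonde matrix has a uniformly bounded inverse. This gives a linear estimate of $x$ with bounded error covariance, and that covariance dominates $P$. $\square$

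**Proof of Lemma 2.** For $z=(z_c,z_d)$ and $z'$ in $\mathbb R^{2p}$, put $[z,z']=z_c^Tz_d'-z_c'^Tz_d$. For all real $t$ define

$$T(t)z=z-\gamma^{-1}[z,v(t)]\,v(t),\qquad \xi(t)=\dot vv^T+v\dot v^T-\gamma^{-1}[\dot v,v]\,vv^T.$$

The map $T(t)$ is invertible and fixes $v(t)$.

*One step.* Write a step of (2) as $P\mapsto P'=P-gg^T/R$, and let

$$\Gamma=\begin{bmatrix}P&I\end{bmatrix},\qquad \Gamma'=\begin{bmatrix}P'&I\end{bmatrix},\qquad S=I-gc^T/R.$$

Then $g=\Gamma v$, $\det S=\gamma/R\ne0$, and $g/R=S\Gamma v/\gamma$. Symmetry of $P$ gives

$$z_c^Tg=c^T\Gamma z+[z,v].\tag{6}$$

Consequently $\Gamma'z=\Gamma z-g\,z_c^Tg/R=S\Gamma z-[z,v]\,g/R$, that is,

$$\Gamma'=S\,\Gamma\,T(t).\tag{7}$$

Direct differentiation shows that the derivative of $P'$ with respect to $P$ is $E\mapsto SES^T$. For the derivative with respect to $t$, we have $\dot g=\Gamma\dot v$ and, by (6), $\dot R=2c^T\dot g+[\dot v,v]$. Therefore

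$$\frac{\partial P'}{\partial t}=-\frac{(S\dot g)g^T+g(S\dot g)^T}{R}+[\dot v,v]\frac{gg^T}{R^2}=-\gamma^{-1}(S\Gamma)\,\xi(t)\,(S\Gamma)^T.\tag{8}$$

*Several steps.* Let $U_0=I$, $U_j=T(t_1)\cdots T(t_j)$ and $\Theta=S_m\cdots S_1\Gamma_0$. By (7), $S_m\cdots S_j\Gamma_{j-1}=\Theta U_{j-1}$. The chain rule and (8) give

$$\frac{\partial P_m}{\partial t_j}=-\gamma^{-1}\Theta Z_j\Theta^T,\qquad Z_j=U_{j-1}\,\xi(t_j)\,U_{j-1}^T.$$

The matrix $\Theta$ has rank $p$. It is therefore enough to show that $Z_1,\dots,Z_m$ span the space $\mathcal S$ of symmetric $2p\times2p$ matrices for almost all times.

The $Z_j$ are analytic on all of $\mathbb R^m$. By considering a maximal minor, it is enough to find one point of $\mathbb R^m$ where they span $\mathcal S$. Its coordinates need not be ordered or distinct.

*Increasing the span.* Suppose that $t_1,\dots,t_j$ have been chosen and that $\mathcal E=\operatorname{span}(Z_1,\dots,Z_j)\ne\mathcal S$. We claim that the span grows if we append $i$ copies of a time $t$ followed by a time $s$, for suitable $s,t$ and $i\in\{0,1,2\}$.

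Otherwise the proper subspace $\mathcal E'=U_j^{-1}\mathcal EU_j^{-T}$ contains $T(t)^i\xi(s)(T(t)^i)^T$ for all these choices. Let $\alpha>0$ solve $\dot\alpha=-\gamma^{-1}[\dot v,v]\alpha$, so that $\alpha\xi$ is the derivative of $\alpha vv^T$. Multiplying by $\alpha$ and integrating from $t$ to $s$, we obtain

$$\alpha(s)\,z_iz_i^T-\alpha(t)\,v(t)v(t)^T\in\mathcal E',$$

where

$$z_i=T(t)^iv(s)=v(s)-i\gamma^{-1}[v(s),v(t)]\,v(t).$$

The matrix above is a polynomial of degree at most two in $i$. It lies in $\mathcal E'$ for three values of $i$, so all its coefficients do. The linear coefficient yields

$$[v(s),v(t)]\left(v(s)v(t)^T+v(t)v(s)^T\right)\in\mathcal E'.$$

The vectors $v(t)$ span $\mathbb R^{2p}$. Hence the analytic function $[v(s),v(t)]$ is not identically zero, and so it is nonzero on a dense set. By continuity, $\mathcal E'$ contains $v(s)v(t)^T+v(t)v(s)^T$ for all $s,t$. These matrices span $\mathcal S$, a contradiction.

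Thus at most three further times increase the dimension. Since $\dim\mathcal S=p(2p+1)=m/3$, the lemma follows. $\square$

**Proof of Lemma 3.** Put $e(s,t)=\phi(s)^TE\phi(t)$. The denominators in (4) are positive for $t_0<s\le t$. By analyticity and continuity, the directional derivative vanishes on this whole set.

On the diagonal, with $\sigma=K_k(s,s)$, the slope equals $\sigma/(\gamma+\sigma)$ or $-\sigma/(\gamma^2+2\gamma\sigma)$. Both have nonzero derivative in $\sigma$, so $e(s,s)=0$ for all $s>t_0$.

Thus $a$ and $b$ have zero derivative in the direction $E$, and the derivative of $\kappa$ is $e(s,t)\,\partial\kappa/\partial z$. The last factor is $1/a$ or $-(ab+z^2)/(ab-z^2)^2$, and is never zero. Hence $e$ vanishes identically. Independence of the components of $\phi$ gives $E=0$. $\square$

**Proof of Theorem 1.** Step $k$ is the part of the computation from the reading of sample $k$ to the next reading, or to the halt. For $k=m+j(L+2)$ with $0\le j<J$, call steps $k+1,\dots,k+L+2$ a *window*. Call the $m$ preceding steps its *epoch*. The windows are disjoint, and output $k+2$ is issued inside the window. We show that each window almost surely contains at least $N$ operations.

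Let $x$ denote the first $k$ samples, $u$ the samples of the window, and $\psi(x,u)$ the correct output $k+2$. The function $\psi$ is analytic. Define

$$\mathcal G(x)=\operatorname{span}_u\nabla_x\psi(x,u).$$

Varying $y_{k+1}$ shows that $\mathcal G(x)$ contains $\nabla_x\kappa$ for all $(t_{k+1},t_{k+2})\in I_{k+1}\times I_{k+2}$.

Move the origin of time to $(k-m)\Delta$, using Lemma 1(ii). Then $\kappa$ depends on the epoch times through the matrix $P_m$ of Lemma 2. Lemmas 2 and 3, the latter with $\phi=c$, give $\dim\mathcal G(x)\ge N$ for almost every $x$.

There are countably many paths from the root to the end of the window. We may therefore consider only a path followed by a set $\mathcal A$ of data $(x,u)$ of positive measure. Trace the output back through the operations of the window. It has the form

$$F(a_1(x),\dots,a_r(x),u),$$

where the $a_i$ are the values stored before the window that are reached in this way. The functions $F$ and $a_i$ are $C^1$ on open sets.

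This expression equals $\psi$ almost everywhere on $\mathcal A$. Two $C^1$ functions that agree on a set have equal gradients at its density points. Hence, almost everywhere on $\mathcal A$,

$$\nabla_x\psi(x,u)\in\operatorname{span}\left(\nabla a_1(x),\dots,\nabla a_r(x)\right).\tag{9}$$

By Fubini's theorem, there is an $x$ with $\dim\mathcal G(x)\ge N$ for which (9) holds on a set of $u$ of positive measure. By analyticity in $u$, it then holds for all $u$. Thus $r\ge N$.

The traced graph also has a source among the new samples, because $\kappa$ is not identically zero when the components of $(c,d)$ are independent. The graph is connected, and each of its $\ell$ operations has at most two incoming edges. Therefore $2\ell\ge(\ell+r+1)-1$, which gives $\ell\ge N$. $\square$

The proof of Theorem 2 needs a version of the rank statement that is uniform in the past. For $P_0\in\mathcal P$, $x\in I_1\times\dots\times I_m$ and $r=(r_1,\dots,r_N)\in(I_{m+1}\times I_{m+2})^N$, let

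$$\Psi(x,r)=\big(\kappa(P_m(x);r_1),\dots,\kappa(P_m(x);r_N)\big)\in\mathbb R^N.$$

**Lemma 4.** *Let $x,r$ be independent and uniform. For every $\delta>0$ there is a constant $C_\delta$ such that*

$$\Pr\{\Psi(x,r)\in E(r)\}\le\delta+C_\delta\,\nu$$

*for all $P_0\in\mathcal P$ and all measurable families of sets $E(r)\subset\mathbb R^N$ of volume at most $\nu$.*

**Proof.** Fix $P_0=P^*$. By Lemma 3, for each $x$ the $N$ differentials $d_P\kappa(P_m(x);r_i)$ are independent for some $r$, and hence for almost every $r$. By Lemma 2, $D_x\Psi$ then has rank $N$ almost everywhere.

At a point of full rank, choose $m-N$ coordinates $x'$ of $x$ that complete $\Psi$ to a coordinate system. By the inverse function theorem,

$$(x,r,P_0)\mapsto(\Psi,x',r,P_0)$$

is injective, with Jacobian bounded away from zero, on a product of neighborhoods $O$ of the point and $\mathcal N$ of $P^*$. The variables $x'$ and $r$ are bounded. A change of variables therefore bounds the probability of the event within $O$ by a constant times $\nu$, uniformly for $P_0\in\mathcal N$.

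Finitely many sets $O$ cover all but $\delta$ of the probability. This proves the bound on the intersection of the corresponding neighborhoods of $P^*$. Compactness of $\mathcal P$ completes the proof. $\square$

**Proof of Theorem 2.** Keep the windows and epochs used above, and set

$$\varepsilon=2^{-\beta w},\qquad \ell=\lceil\beta N\rceil-1,\qquad B=\lceil2mN/\eta\rceil.$$

Call a window *cheap* if its epoch probes at most $B$ distinct cells, the window makes at most $\ell$ probes, and output $k+2$ has error at most $\varepsilon$. We claim that, for large $w$, every window is cheap with probability at most $\eta/2$.

Condition on the random string, on the samples before the epoch, and on the values $y_j$ in the epoch. This fixes the memory before the epoch. After shifting time, it also fixes a matrix $P_0\in\mathcal P$. The remaining variables are the epoch times $x$ and the window data $(u,y)$, where $y=y_{k+1}$ and $u$ contains the rest. Suppose that the conditional probability of being cheap exceeds $\eta/2$.

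*Replaying the window.* List the cells probed in the epoch, in order of first probe. The *pattern* of a cheap run is the vector $\pi\in\{0,\dots,B\}^\ell$ whose $i$-th entry is the position in this list of the cell touched by the $i$-th probe of the window. We put $\pi_i=0$ if that cell is not listed or there is no $i$-th probe. For some $\pi$, the set $\mathcal A$ of cheap runs with pattern $\pi$ has probability at least

$$\delta_0=\frac{\eta}{2(B+1)^\ell}.$$

Let $M(x)$ be the contents, at the end of the epoch, of the listed cells in positions $\pi_1,\dots,\pi_\ell$, with zero for nonexistent positions. It takes at most $2^{\ell w}$ values.

On $\mathcal A$, the window can be replayed from $(M(x),u,y)$. Indeed, the replay knows the address of each probe. If the cell was already touched in the window, its content is known. Otherwise its content is the fixed one from before the epoch when $\pi_i=0$, and the $i$-th word of $M(x)$ when $\pi_i\ne0$. So on $\mathcal A$ the output is a function $F(M(x),u,y)$.

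*Recovering $N$ slopes.* Draw one $x$ and, independently, $u_i,y_i,y_i'$ for $i=1,\dots,N$. Two applications of Jensen's inequality show that all the points $(x,u_i,y_i)$ and $(x,u_i,y_i')$ lie in $\mathcal A$ with probability at least $\delta_1=\delta_0^{2N}$.

Put $\zeta=\delta_1/(2N)$. The probability that some $|y_i-y_i'|<\zeta$ is at most $\delta_1/2$. Let $r_i$ be the first two times in $u_i$. With probability at least $\delta_1/2$, we have for all $i$

$$\left|\kappa(P_m(x);r_i)-\frac{F(M(x),u_i,y_i)-F(M(x),u_i,y_i')}{y_i-y_i'}\right|\le\frac{2\varepsilon}{\zeta}.$$

On this event, $\Psi(x,r)$ lies in a union of at most $2^{\ell w}$ cubes that does not depend on $x$. Its volume is at most

$$\nu=(4/\zeta)^N\,2^{(\ell-\beta N)w}.$$

Condition on all drawn variables except $x$ and $r$, and apply Lemma 4 with $\delta=\delta_1/4$. Averaging gives

$$\delta_1/2\le\delta_1/4+C_\delta\nu.$$

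Since $\ell<\beta N$, this fails for all $w\ge w_0$, where $w_0$ is independent of the window, the conditioning, the algorithm and $n$. The claim follows.

*Summing over windows.* We may assume that the expected total number of probes is at most $NJ$. Each step belongs to at most $m$ epochs. By Markov's inequality, the expected number of epochs that probe more than $B$ cells is at most $mNJ/B\le\eta J/2$.

In expectation, at least $qJ$ windows have an accurate output $k+2$, and at most $\eta J/2$ windows are cheap. Hence, in expectation, at least $(q-\eta)J$ windows make at least $\ell+1\ge\beta N$ probes. $\square$

**Proof of Theorem 3.** Let $\mathbb F_0$ be the countable field generated by $\gamma$, $\tau$ and all constants in the tree.

For almost all times, the $k(k-1)/2$ numbers $H_{ij}$ with $i<j\le k$ are algebraically independent over $\mathbb F_0$. Indeed, distinct monomials in the $H_{ij}$ are exponentials of distinct quadratic forms in the times. On a generic ray they have distinct rates of decay, so they are linearly independent functions. Each of the countably many nonzero polynomials over $\mathbb F_0$ therefore vanishes only on a null set of times.

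Consider the steps $k+1,\dots,k+L+2$. Along each path, output $k+2$ is an analytic function of the data on an open set. It coincides with the correct output on every connected component that meets the inputs following the path in positive measure. Thus, for almost every input, the formula computed along its path is correct in a neighborhood of that input. Fix such an input, with independent $H_{ij}$, and let $\ell$ be the number of operations in these steps.

Adjoin to $\mathbb F_0$ the arguments and results of these operations. Whenever a sine or a cosine occurs, adjoin both. The resulting field $\mathbb F_1$ has transcendence degree at most $3\ell$ over $\mathbb F_0$. By the chain rule, it contains all derivatives of positive order of the output with respect to the new samples. In particular, it contains all Taylor coefficients of $\kappa(s,t)$ at $(s^*,t^*)=(t_{k+1},t_{k+2})$.

Here

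$$K_k(s,t)=K(s,t)+\phi(s)^TP\phi(t),\qquad \phi_i(s)=K(s,t_i),\qquad P=-(H+\gamma I)^{-1}.$$

The $k$ functions $\phi_i$ are linearly independent. Form $\mathbb F_2$ by adjoining to $\mathbb F_1$ the $3k+3$ numbers

$$t_i,\quad \phi_i(s^*),\quad \phi_i(t^*)\quad(i\le k),\qquad s^*,\quad t^*,\quad K(s^*,t^*).$$

This field contains the Taylor coefficients of $\phi$ at $s^*$ and $t^*$, and those of $K$ at $(s^*,t^*)$. Also $K(s,s)=1$.

Let $D$ be a derivation of the field $\mathbb F_2(P)$ that vanishes on $\mathbb F_2$. Apply it coefficientwise to the Taylor series in (4). The left side becomes zero. The right side becomes the Taylor series of the derivative of $\kappa(P;s,t)$ in the real symmetric direction $DP$. By Lemma 3, $DP=0$.

A finitely generated extension in characteristic zero with no nonzero derivation is algebraic. So the entries of $P$, and hence those of $H$, are algebraic over $\mathbb F_2$. Comparing transcendence degrees,

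$$3\ell+3k+3\ge\frac{k(k-1)}2.$$

Summing over the positive multiples $k$ of $L+2$ with $k+L+2\le n$ gives the result. $\square$

**Proof of Theorem 4.** By (5), $\det(H+\gamma I)=\gamma^n\det(I+Y^T\Lambda^{-1}X)$. So the system in step 3 is nonsingular, and substitution in (5) shows that the returned vector is $\theta^{(n)}$.

We use the following standard costs. Multiplying polynomials of degree $O(p)$, evaluating one at $O(p)$ points, and forming $O(p)$ weighted power sums of $O(p)$ points each take $O(p\log^2p)$ operations [15]. Inverting a nonsingular $r\times r$ matrix takes $O(r^\omega)$ operations [4].

Let $b=\lceil p^{1/(\omega-1)}\rceil\le p$. The function $\lambda$ is a sum of at most two terms $e^{\sigma r}\sum_{l<2p}a_lr^l$, with $\sigma\in\{0,\pm1\}$. For each term, and each of the $p+1$ solution columns $z$ in step 2, maintain

$$M_l=\sum_jz_je^{-\sigma t_j}t_j^l,\qquad 0\le l<2p,$$

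where $j$ ranges over the finished blocks. Through this term, those blocks contribute to the row with time $t$ the amount

$$e^{\sigma t}\sum_{i<2p}\frac{t^i}{i!}\sum_{l<2p-i}(i+l)!\,a_{i+l}\,\frac{(-1)^lM_l}{l!}.$$

For one column, the contributions to all rows of the next block require one convolution and one multipoint evaluation. After that block is solved, updating the $M_l$ is one power-sum computation. Over all columns, these tasks cost $O(p^2\log^2p)$ per block.

The at most $b^2\le p^2$ entries of the diagonal block are obtained by multipoint evaluation within the same bound. Inverting the block and applying the inverse to $p+1$ columns costs $O(pb^{\omega-1})=O(p^2)$. Step 2 therefore takes $O((n/b+1)p^2\log^2p)$ operations.

Multiplying $p+1$ columns by $Y^T$ consists of power sums followed by a constant change of basis, and costs $O((np+p^2)\log^2p+p^\omega)$. The solve in step 3 costs $O(p^\omega)$, and steps 1 and 4 cost $O(np)$. All exponential factors are obtained from the $n$ numbers $e^{t_j}$. Adding these costs gives the stated bound. $\square$
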